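# The Necessity of Core States for Efficient Planning with Weak Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Shariff and Szepesvári showed that planning in a discounted Markov decision process (MDP) is efficient when the optimal value function is linear in $d$ given features and the features of a few "core" states convexly generate all the others. They asked whether the core states are necessary. Later lower bounds exhibit particular bad feature maps. We prove converses that start from an arbitrary feature map.

On any class of feature maps closed under tensor powers, the query cost can scale as $d^\nu$ if and only if every member has at most $d^\nu$ core states. For any single feature map, used with separate weights in polynomially many modes, a polynomial planner that is subquadratic in the number of actions exists if and only if there are approximate core sets of polynomial size. For binary features and for features with a transitive symmetry, the equivalence holds at the quasi-polynomial scale without products or modes. Finally, with $A$ actions and effective horizon $H$, the worst-case query complexity is $\exp(\tilde\Theta(\min\{d,H,A\}))$.

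## 1 Introduction

A planner for a large MDP cannot afford to look at every state. A classical remedy [14] is to give it $d$ features per state, with the promise that the optimal value function is close to a linear combination of them. Such features are called *weak*, because the promise says nothing about the transitions or about the values of other policies. Du et al. [4] asked whether a promise of this kind, together with a simulator, makes planning efficient.

Shariff and Szepesvári [15] gave a positive answer under a geometric assumption: all feature vectors lie in the convex hull of the feature vectors of $m$ known core states. Their planner is polynomial in $d$, $m$, the number of actions $A$, the effective horizon $H$ and the inverse accuracy. They left open whether a small core set is necessary.

It has since been shown that some assumption is needed [19, 21]. Those proofs construct special feature maps, so they do not tell us whether a given map, such as a tile coding or a Fourier basis, supports efficient planning. They also leave room for a general sufficient condition that is far weaker than the core-state assumption. We therefore fix the state space and the features, and allow the adversary to choose only the transitions and rewards.

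**Contributions.** We prove four results, all for exactly realizable MDPs.

1. *Product features* (Theorem 3). On a class closed under tensor powers, the best exponent of $d$ in the query complexity equals the exponent of $d$ in the number of core states. The assumption of [15] is thus the weakest condition on features that permits efficient planning and survives taking products.
2. *Every feature map, with modes* (Theorem 4). Suppose the state also carries a discrete mode with its own weight vector. For large $A$, the query complexity is $A$ times the size of the smallest $\Theta(1/H)$-approximate core set, up to polynomial factors in the other parameters.
3. *Every feature map, with few actions* (Theorem 6). Efficient planning forces a core-like property under every Gaussian distribution of weights. For binary or symmetric features, this yields true approximate core sets (Corollary 7).
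4. *The worst case* (Theorem 8). Planning requires $\exp(\Omega(\min\{d,H,A\}))$ queries, and this exponent is optimal up to logarithms. The previous bound with polynomially many actions and a bounded horizon was $\exp(\Omega(\min\{d^{1/4},H^{1/2}\}))$, and it did not cover discounted MDPs [21].

Some qualification of this kind is unavoidable. Proposition 2 gives isolated feature maps that are easy despite having no small core set.

**Paper Organization.** Section 2 defines the problem. Sections 3, 4 and 5 treat product features, modes and few actions. Section 6 discusses earlier work and Section 7 concludes. All proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $e_i$ for a standard basis vector. If $\rho$ is a distribution and $v$ a function, $\rho v$ is the expectation of $v$. The letters $c,C$ denote positive universal constants that may change between statements.

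### 1.1 Background

An MDP has a finite state set $\mathcal S$, actions $[A]$, next-state distributions $P_{sa}$, rewards in $[-1,1]$ with means $r_{sa}$, and a discount factor $\gamma=1-1/H$. The optimal value function $v^*$ is the unique solution of the Bellman equation
$$v(s)=\max_a\,(r_{sa}+\gamma P_{sa}v).$$
We call $r_{sa}+\gamma P_{sa}v$ the *backup* of $v$ at $(s,a)$. The backup of $v^*$ is $q^*(s,a)$, and $\mathrm{gap}(s,a)=v^*(s)-q^*(s,a)$. For a stationary policy $\pi$, the performance difference lemma [6] gives
$$\mathbb E_{a\sim\pi(s)}\mathrm{gap}(s,a)\;\le\; v^*(s)-v_\pi(s)\;\le\; H\max_{s'}\mathbb E_{a\sim\pi(s')}\mathrm{gap}(s',a). \tag{1}$$

## 2 Problem Definition

A feature map $\varphi:\mathcal S\to\mathbb R^d$ defines the function space
$$X_\varphi=\{s\mapsto\langle\theta,\varphi(s)\rangle:\theta\in\mathbb R^d\}.$$
As in [15], we assume throughout that $X_\varphi$ contains the constants. Put $\varepsilon_{\rm approx}=\min_{v\in X_\varphi}\|v^*-v\|_\infty$. An MDP on $\mathcal S$ is *realizable* if $\varepsilon_{\rm approx}=0$.

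A planner knows $\varphi$, $A$ and $H$. Given a state $s_0$, it adaptively queries a simulator at state-action pairs of its choice, receives a reward and a next state for each query, and returns an action. The distributions of its answers define a policy $\pi$, whose *value loss* is $\max_s(v^*(s)-v_\pi(s))$.

The planner is *$\varepsilon$-sound* if its value loss is at most $\varepsilon$ on every realizable MDP. We write
$$Q(\varphi,A,H,\varepsilon)$$
for the least worst-case number of queries per call of an $\varepsilon$-sound planner. Since actions can be duplicated, $Q$ is nondecreasing in $A$.

A nonempty set $\mathcal C\subset\mathcal S$ is a *$\delta$-core set* if
$$\max_{\mathcal S}v-\max_{\mathcal C}v\le\delta\,\big(\max_{\mathcal S}v-\min_{\mathcal S}v\big)\qquad\text{for all }v\in X_\varphi .$$
Let $m_\delta(\varphi)$ be the size of the smallest one. The case $\delta=0$ is the assumption of [15], and $m_0(\varphi)$ is the number of vertices of $K=\operatorname{conv}\varphi(\mathcal S)$. A maximal $\delta$-separated set in the norm with unit ball $K-K$ is a $\delta$-core set, so a volume comparison gives
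$$m_\delta(\varphi)\le(1+2/\delta)^d. \tag{2}$$

The sufficiency of core sets is known in essence [15, 17, 23]. We use the following form.

**Proposition 1.** *Given a $1/(4H)$-core set of size $m$ and $\varepsilon\in(0,1]$, a planner can achieve value loss at most $\varepsilon+42H^2\varepsilon_{\rm approx}$ on every MDP. It uses $\tilde O(mAH^6/\varepsilon^2)$ queries and $\mathrm{poly}(d,m,A,H,1/\varepsilon)$ time.*

The most literal converse is false.

**Proposition 2.** *For every $d$ divisible by four, there is a $d$-dimensional feature map with $m_{1/6}(\varphi)\ge e^{cd}$ and $Q(\varphi,A,H,\varepsilon)\le A\cdot\mathrm{poly}(d,H,1/\varepsilon,\log A)$.*

In this example, all the extrapolation passes through one scalar that the planner can enumerate. The next two sections show that such exceptions do not survive composition.

## 3 Product Features — Exact Core Sets Are Necessary

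The standard way to build features for a system with $k$ components is to multiply the features of the components:
$$\varphi^{\otimes k}(s_1,\dots,s_k)=\varphi(s_1)\otimes\dots\otimes\varphi(s_k)\in\mathbb R^{d^k}.$$
A product of $0$-core sets is a $0$-core set, so the condition $m_0\le d^\nu$ is preserved by this operation.

**Theorem 3.** *Let $\varphi$ be any feature map with $m=m_0(\varphi)\ge2$, and let $\alpha\in(0,1)$. For all sufficiently large $\ell$ and all $k\ge1$,*
$$Q\big(\varphi^{\otimes \ell k},\;km^\ell,\;2,\;6^{-k}/24\big)\ \ge\ \tfrac16\,m^{(1-\alpha)\ell k}. \tag{3}$$
*Consequently, if $\mathfrak F$ is a class of feature maps closed under tensor powers and $\nu>0$, the following are equivalent:*

*(i) $Q(\varphi,A,H,\varepsilon)\le d^{\nu}\,\mathrm{poly}(A,H,1/\varepsilon,\log d)$ uniformly over $\varphi\in\mathfrak F$;*

*(ii) $m_0(\varphi)\le d^{\nu}$ for every $\varphi\in\mathfrak F$.*

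Statement (i) allows unlimited computation and asks only for exact realizability. Statement (ii), once the core set is supplied, gives a polynomial-time planner that tolerates approximation error. On these classes, the planner of [15] therefore runs in polynomial time whenever any planner has polynomial query cost.

For example, take $\varphi(s)=(1,s,s^2)$ on an $m$-point grid. Every grid point is a vertex. Its tensor powers are the usual product polynomial bases, and (3) says that they require $|\mathcal S|^{1-\alpha}/6$ queries. This holds with $\gamma=1/2$, logarithmically many actions, and accuracy of order $|\mathcal S|^{-\alpha}$.

## 4 Features with Modes — A Bound for Every Feature Map

Tensor powers increase the dimension quickly. A much milder operation also removes the exceptions. Let the state consist of a mode $j\in[n]$ and a point $s\in\mathcal S$, and give each mode its own weights:
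$$\varphi^{[n]}(j,s)=e_j\otimes\varphi(s)\in\mathbb R^{nd}.$$
Clearly $m_\delta(\varphi^{[n]})\le n\,m_\delta(\varphi)$.

**Theorem 4.** *For every feature map $\varphi$, all $A\ge4$ and $H\ge8$, and every $n\ge CH^2\log^2A$,*
$$\frac{c\,A\,\min\{A,\;m_{4/H}(\varphi)\}}{d^2\log^2(2dA)}\ \le\ Q\Big(\varphi^{[n]},A,H,\frac1{3H}\Big)\ \le\ \tilde O\big(A\;m_{1/(4H)}(\varphi)\;nH^8\big).$$

**Corollary 5.** *For an arbitrary class of feature maps, the following are equivalent:*

*(i) for some $\beta>0$, $Q(\varphi^{[n]},A,H,\varepsilon)\le A^{2-\beta}\,\mathrm{poly}(d,n,H,1/\varepsilon)$ uniformly over the class;*

*(ii) $m_\delta(\varphi)\le\mathrm{poly}(d,1/\delta)$ uniformly over the class.*

The dependence on $A$ in (i) covers every method that performs polynomially many Bellman backups. This includes the planner of [15], whose cost is nearly linear in $A$.

## 5 Few Actions — Exponential Lower Bounds

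We now keep the feature map as it is and use at most $d$ actions. Let $\psi:\mathcal S\to\mathbb R^r$, with $r\le d$, be any linear image of $\varphi$ that satisfies $\|\psi(s)\|\le1$ for all $s$. For a standard Gaussian vector $g$, define
$$p_\delta(\psi)=\max_{s}\ \mathbb P\Big(\langle g,\psi(s)\rangle\ge\max_{s'}\langle g,\psi(s')\rangle-\delta\Big).$$
This is the best chance of guessing a near-maximizer of a random value function. Some core state is always a maximizer, so $p_\delta(\psi)\ge1/m_0(\varphi)$. We may thus regard $1/p_\delta(\psi)$ as an average-case core size.

**Theorem 6.** *Let $\varphi$ be any feature map, $\psi$ as above and $\delta\in(0,1]$. If an integer $t\ge C$ satisfies*
$$\log\big(1/p_\delta(\psi)\big)\ge Ct^2\log(dt/\delta),$$
*then $Q(\varphi,2t,H,1/6)\ge e^{ct}$ for every $H\ge(dt/\delta)^C$.*

Call $\varphi$ *binary* if it takes values in $\{0,1\}^d$. Tile codings, Boolean features and indicator bases for factored value functions are binary. Call $\varphi$ *homogeneous* if $X_\varphi$ is invariant under a transitive group of permutations of $\mathcal S$. Examples are Fourier bases on a discrete torus and low-degree polynomials on the hypercube.

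**Corollary 7.** *Let $\varphi$ be binary or homogeneous, let $\delta\in(0,1/2]$, and put $Q=Q(\varphi,d,(2d/\delta)^C,1/6)$. Then*
$$\log m_\delta(\varphi)\le C\log^2(2+Q)\,\log^2(2d/\delta).$$
*For binary maps, the same bound holds for $\log m_0(\varphi)$.*

Together with Proposition 1, this says that a class of such maps has a quasi-polynomial planner if and only if $m_\delta$ is quasi-polynomial in $d/\delta$. For binary maps, $m_0$ is the number of distinct feature vectors. At this scale, weak binary features are no more useful than the state aggregation they induce.

When the features fill out a sphere, the construction behind Theorem 6 gives the optimal exponent.

**Theorem 8.** *If $\min\{d,H,A\}\ge C$, there is a $d$-dimensional feature map with*
$$Q(\varphi,A,H,1/6)\ge\exp\big(c\min\{d,H,A\}\big).$$

Three upper bounds match this. Proposition 1 and (2) give $\tilde O(A)\,H^{O(d)}$ queries. Sparse sampling [9] uses $(AH)^{O(H\log H)}$. The discounted version of TensorPlan [20] uses $(dH)^{O(A)}$, since in the coordinates of a barycentric spanner its norm parameter is at most $dH$. Hence $\log\sup_\varphi Q(\varphi,A,H,1/6)$ equals $\min\{d,H,A\}$ up to a factor polylogarithmic in $dHA$.

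None of our lower bounds relies on sampling noise. They remain valid if a query returns the exact mean reward and the whole next-state distribution.

## 6 Related Work

**Core States and Anchors.** Interpolation from representative states goes back at least to Tsitsiklis and Van Roy [17]. Anchor assumptions appear in Yang and Wang [22] and Zanette et al. [23], and Neu and Okolo [13] use core sets for global planning. These works and [15] establish sufficiency. The closest feature-dependent converse we know is that of Lattimore et al. [10]. It concerns the amplification of misspecification in linear bandits and gives no hardness under exact realizability.

**Lower Bounds under Realizability.** Weisz, Amortila and Szepesvári [19] proved an exponential lower bound for linear $q^*$ with exponentially many actions. Their scheme hides one of many nearly orthogonal candidates inside a common reference MDP, and it underlies our Theorems 3 and 4. Shrinking values through transition probabilities, as in Theorem 3, follows Wang et al. [18].

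Weisz et al. [20] proved a $2^{\Omega(\min\{d,A\})}/d$ bound for linear $v^*$, with local access and an undiscounted infinite horizon. Weisz, Szepesvári and György [21] obtained $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with global access and a fixed horizon, by making the agent guess the hidden parameter in pieces. They note that their construction does not carry over directly to discounting. Their transitions are deterministic, whereas ours are stochastic. Kane et al. [7] prove computational hardness with a constant number of actions. In all these works, the features are chosen as part of the hard instance.

**Geometric Tools.** Lemma 10 uses the standard link between hitting sets and $\varepsilon$-nets [2, 5]. Lemma 11 uses Kashin's decomposition [8, 16], and its sign-interpolation step is the argument that produces centrally neighborly polytopes [11]. The use of hypercontractivity to show that a Gaussian maximizer is sensitive to noise, as in Lemma 12, is familiar from the study of superconcentration [3].

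## 7 Conclusions

Core states were introduced as a sufficient condition for one planning method. We have shown that they characterize efficient planning exactly on classes closed under products, approximately in the presence of modes, and quasi-polynomially for binary or homogeneous features. We have also determined the worst-case exponent of the problem up to logarithms.

We have not characterized the isolated maps, such as that of Proposition 2, which are easy without a core set. It also remains open whether Corollary 5 holds for an arbitrary polynomial dependence on $A$, and whether Corollary 7 holds at the polynomial scale.

## References

[1] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[2] H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.

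[3] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[4] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[5] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[6] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[7] D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

[8] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

[9] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[10] T. Lattimore, Cs. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

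[11] N. Linial, I. Novik. How neighborly can a centrally symmetric polytope be? *Discrete Comput. Geom.*, 2006.

[12] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[13] G. Neu, N. Okolo. Efficient global planning in large MDPs via stochastic primal-dual optimization. *ALT*, 2023. arXiv:2210.12057.

[14] P. Schweitzer, A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *J. Math. Anal. Appl.*, 1985.

[15] R. Shariff, Cs. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020. arXiv:2007.06184.

[16] S. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell^1_n$. *Bull. Acad. Polon. Sci.*, 1978.

[17] J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

[18] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021. arXiv:2103.12690.

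[19] G. Weisz, P. Amortila, Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021. arXiv:2010.01374.

[20] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021. arXiv:2102.02049.

[21] G. Weisz, Cs. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022. arXiv:2110.02195.

[22] L. Yang, M. Wang. Sample-optimal parametric Q-learning using linearly additive features. *ICML*, 2019.

[23] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Limiting extrapolation in linear approximate value iteration. *NeurIPS*, 2019.

# Appendix

## Index of Notation

| Symbol | Meaning |
|---|---|
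| $X_\varphi$ | span of the features, as functions on $\mathcal S$ |
| $m_\delta(\varphi)$ | size of the smallest $\delta$-core set |
| $Q(\varphi,A,H,\varepsilon)$ | query complexity of $\varepsilon$-sound planning |
| $\varphi^{\otimes k}$, $\varphi^{[n]}$ | tensor power; feature map with $n$ modes |
| $\psi$, $p_\delta(\psi)$ | a linear image of $\varphi$; its largest near-maximizer probability |
| $M_0$, $M$ | reference MDP; random realizable MDP |

## A Proofs

### A.1 Hiding a Realizable MDP

**Lemma 9.** *Let $M_0$ be any MDP, and let $M$ be a random realizable MDP with the same states, actions and discount factor. Suppose that*

*(a) at each fixed state-action pair, $M$ differs from $M_0$ with probability at most $p$;*

*(b) at some state $s_0$, each fixed action has gap at least $\Delta$ in $M$ with probability at least $1/3$.*

*Then $Q(\varphi,A,H,\Delta/6)\ge1/(6p)$.*

*Proof.* Take a $\Delta/6$-sound planner that uses at most $q$ queries, and force it to stop after $q$ queries on every input. Run it from $s_0$ on $M_0$, independently of $M$. By (a), it queries a pair at which $M$ differs from $M_0$ with probability at most $qp$. Outside this event, a run on $M$ can be coupled to give the same answer.

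By (b), the answer of the run on $M$ thus has gap at least $\Delta$ with probability at least $1/3-qp$. Soundness and (1) give $\Delta(1/3-qp)\le\Delta/6$. ∎

### A.2 Proofs of Propositions 1 and 2 — Upper Bounds

*Proof of Proposition 1.* Let $\delta=1/(4H)$ and let $\mathcal C$ be the core set. Applying the definition to $v$ and $-v$ gives
$$(1-2\delta)\|v\|_\infty\le\max_{\mathcal C}|v|\qquad\text{for all }v\in X_\varphi.$$
By linear programming duality, $\varphi(s)=\sum_{x\in\mathcal C}Z_{sx}\varphi(x)$ with $\sum_x|Z_{sx}|\le1/(1-2\delta)\le2$. Any row of $Z$ can be computed by a linear program when it is needed.

Draw $N$ samples for each action at each state of $\mathcal C\cup\{s_0\}$, giving empirical estimates $\hat r,\hat P$. By Hoeffding's inequality, with probability at least $1-\beta$, all the empirical backups of $v^*$ are accurate to within
$$\xi=H\sqrt{2\log(2(m+1)A/\beta)/N}.$$
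On $\mathbb R^{\mathcal C}$, define $\hat Tw(x)=\max_a(\hat r_{xa}+\gamma\hat P_{xa}Zw)$. This is a sup-norm contraction with modulus $\gamma/(1-2\delta)\le1-1/(2H)$.

Let $w^*=v^*|_{\mathcal C}$. Then $\|Zw^*-v^*\|_\infty\le3\varepsilon_{\rm approx}$, so $\|\hat Tw^*-w^*\|_\infty\le\xi':=\xi+3\varepsilon_{\rm approx}$. After $O(H\log(H/\xi))$ iterations from zero, the iterate $w$ satisfies $\|w-w^*\|_\infty\le\xi+2H\xi'$. The empirical backups of $Zw$ at $s_0$ are then within $7H\xi'$ of $q^*(s_0,\cdot)$.

Return the maximizing action. Its expected gap is at most $14H\xi'+2H\beta$. Apply (1) with $\beta=\varepsilon/(4H^2)$ and with $N$ chosen so that $\xi\le\varepsilon/(28H^2)$. ∎

*Proof of Proposition 2.* The states are the indices $i\in[d]$ and the subsets $J\subset[d]$ of size $d/4$. Let $u$ and $u_J$ be the uniform probability vectors on $[d]$ and on $J$. Put
$$\varphi(i)=e_i,\qquad\varphi(J)=2u-u_J.$$
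Every feature vector sums to one, so $X_\varphi$ contains the constants.

For the weight vector $\mathbf 1-\mathbf 1_J$, the values range from $0$ to $3/2$, and state $J'$ has value $1/2+|J\cap J'|/|J|$. A $1/6$-core set must therefore contain, for each $J$, some $J'$ with $|J\cap J'|\ge3|J|/4$. By the hypergeometric tail bound, one $J'$ serves at most an $e^{-cd}$ fraction of the sets $J$. Hence $m_{1/6}\ge e^{cd}$.

For the planner, define $w_{\mu,\theta}(i)=\theta_i$ and $w_{\mu,\theta}(J)=2\mu-\langle u_J,\theta\rangle$. Then $v^*=w_{\mu^*,\theta^*}$, where $\theta^*$ is the true weight vector and $\mu^*=\langle u,\theta^*\rangle\in[-H,H]$. Sample at the states $i\in[d]$ until the empirical backups of $v^*$ are $\xi$-accurate with probability $1-\xi$.

For fixed $\mu$, the map
$$\theta\mapsto\big(\max_a(\hat r_{ia}+\gamma\hat P_{ia}w_{\mu,\theta})\big)_{i\in[d]}$$
is a $\gamma$-contraction in the sup norm. Call its fixed point $\theta_\mu$. If $|\mu-\mu^*|\le\xi$, the map moves $\theta^*$ by at most $3\xi$, so $\|w_{\mu,\theta_\mu}-v^*\|_\infty\le5H\xi$.

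A grid over $\mu$ thus yields $O(H/\xi)$ functions, one of which is $5H\xi$-close to $v^*$. Clip each function to $[-H,H]$ and let it define a policy by sampled one-step lookahead of accuracy $\xi$. By (1), one of these policies has value loss $O(H^2\xi)$. Estimate the value of every policy at $s_0$ to accuracy $\xi$ by truncated rollouts, and return an action of the best one.

With total failure probability $O(\xi)$, the first inequality in (1) bounds the expected gap of this action by $O(H^2\xi)$. The second bounds the planner's value loss by $O(H^3\xi)$. Take $\xi=c\varepsilon/H^3$. ∎

### A.3 Proof of Theorem 3 — Product Features

**Functions with separated peaks.** Let $\omega_1,\dots,\omega_m$ be the vertices of $\operatorname{conv}\varphi(\mathcal S)$. Since $X_\varphi$ contains the constants, there are functions $f_i\in X_\varphi$ with values in $[0,1]$ such that $f_i(s)=1$ exactly when $\varphi(s)=\omega_i$. Let $\rho<1$ bound all their other values. Fix an integer $r\ge1$ with $\rho^r\le1/5$.

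A greedy choice gives a code $\mathcal B\subset[m]^\ell$ with minimum Hamming distance at least $2r$ and size $N\ge m^\ell/(\ell m)^{2r}$. For large $\ell$, we have $N\ge m^{(1-\alpha)\ell}\ge2$. For $b\in\mathcal B$, define
$$G_b(s_1,\dots,s_\ell)=1+5\prod_{i=1}^\ell f_{b_i}(s_i)\ \in[1,6].$$
This function belongs to $X_{\varphi^{\otimes\ell}}$.

Say that $b$ is *exposed* at $x=(s_1,\dots,s_\ell)$ if $G_b(x)>2$. In that case, $\varphi(s_i)\ne\omega_{b_i}$ for fewer than $r$ indices $i$. At most one codeword is therefore exposed at any $x$. Choose $y_b\in\mathcal S^\ell$ with $G_b(y_b)=6$. Then $G_{b'}(y_b)\le2$ for all $b'\ne b$.

**The MDPs.** Write a state as $x=(x_1,\dots,x_k)$ with $x_j\in\mathcal S^\ell$. The actions are the pairs $(j,b)\in[k]\times\mathcal B$, and $\gamma=1/2$. In $M_0$, all rewards are zero. Action $(j,b)$ replaces $x_j$ by $y_b$ with probability $\lambda$ and otherwise leaves the state unchanged, where
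$$\lambda=\begin{cases}0&\text{if $b$ is exposed at }x_j,\\[2pt] G_b(x_j)/(6-G_b(x_j))&\text{otherwise.}\end{cases}$$
Note that $\lambda\le1/2$. Draw $z$ uniformly from $\mathcal B^k$ and put
$$v_z(x)=6^{-k}\prod_{j=1}^kG_{z_j}(x_j)\ \in[6^{-k},1].$$
This function belongs to $X_{\varphi^{\otimes\ell k}}$. Its backup in $M_0$ under action $(j,b)$ is
$$v_z(x)\cdot\frac{G_{z_j}(x_j)+\lambda\big(G_{z_j}(y_b)-G_{z_j}(x_j)\big)}{2\,G_{z_j}(x_j)}.$$
If $b=z_j$ and $b$ is not exposed at $x_j$, the fraction equals one. In every other case, either $\lambda=0$ or $G_{z_j}(y_b)-G_{z_j}(x_j)\le1$, so the fraction is at most $3/4$.

Hence $v_z$ satisfies the Bellman equation of $M_0$ except at states where every $z_j$ is exposed at $x_j$. At those states, action $(1,z_1)$ is a self-loop. Define $M$ by giving that action the reward $v_z(x)/2$ there. Then $v^*=v_z$ in $M$.

A fixed pair is altered with probability at most $N^{-k}$. A fixed action $(j,b)$ has gap at least $6^{-k}/4$ whenever $z_j\ne b$, which has probability at least $1/2$. Lemma 9 gives (3).

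**The equivalence.** Proposition 1 shows that (ii) implies (i). Conversely, assume (i) and take $\varphi\in\mathfrak F$ with $m\ge2$. By (3), there is a constant $\beta$ depending only on $\mathfrak F$ such that
$$\tfrac16m^{(1-\alpha)\ell k}\le d^{\nu\ell k}\big(48\,km^\ell\,6^k\,(2+\ell k\log d)\big)^\beta .$$
Take $k$-th roots and let $k\to\infty$ to get $m^{(1-\alpha)\ell}\le6^\beta d^{\nu\ell}$. Now take $\ell$-th roots, let $\ell\to\infty$, and let $\alpha\to0$. This gives $m\le d^\nu$. ∎

### A.4 Proof of Theorem 4 — Features with Modes

We use the following consequence of the Vapnik–Chervonenkis relative deviation bounds [1, Theorem 5.1]. Consider a set system of VC dimension at most $d+1$, a distribution $\mu$, and the empirical measure $\hat\mu$ of $n$ independent samples. With positive probability, every set $U$ in the system satisfies
$$\mu(U)\le2\hat\mu(U)+\frac{Cd\log(2n)}n,\qquad\hat\mu(U)\le2\mu(U)+\frac{Cd\log(2n)}n. \tag{4}$$

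**Lemma 10.** *There is a universal $C_1$ with the following property. If $m_\delta(\varphi)\ge C_1dN\log(2dN)$, then there are $f_1,\dots,f_N\in X_\varphi$, each with minimum $0$ and maximum $1$, such that every state $s$ has $f_b(s)\ge1-\delta$ for at most $C_1d\log(2N)$ indices $b$.*

*Proof.* For $f\in X_\varphi$ with minimum $0$ and maximum $1$, call $\{s:f(s)\ge1-\delta\}$ its *cap*. A set of states is a $\delta$-core set exactly when it meets every cap. There are finitely many caps, and we keep one function for each. Both the caps and the dual sets $\{f:f(s)\ge1-\delta\}$ are cut out by halfspaces, so both systems have VC dimension at most $d+1$.

Suppose that some distribution on $\mathcal S$ gives every cap mass at least $1/N$. By the first inequality in (4), some sample of size $O(dN\log(2dN))$ meets every cap. For large $C_1$, this contradicts the hypothesis.

By the minimax theorem, there is therefore a distribution on functions under which $\mathbb P(f(s)\ge1-\delta)<1/N$ for every $s$. Draw $N$ functions from it and apply the second inequality in (4). ∎

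*Proof of Theorem 4.* The upper bound is Proposition 1. For the lower bound, put $\delta=4/H$ and
$$N=\Big\lfloor\min\Big\{\frac A2,\ \frac{m_\delta(\varphi)}{C_1d\log(2dA)}\Big\}\Big\rfloor .$$

If $N<2$, it suffices to show $Q\ge A/6$. Let every action of $M_0$ be a self-loop with reward $-1$, and obtain $M$ by raising the reward of one uniformly random action to $0$. Then $v^*=0$, and Lemma 9 applies.

Now assume $N\ge2$. Take $f_1,\dots,f_N$ from Lemma 10, and states $y_b$ with $f_b(y_b)=1$.

**Spreading the peaks over modes.** Let $k=\lceil\log_2N\rceil$ and choose a prime $q$ with $kH\le q\le4kH$. The graphs of $N$ distinct polynomials of degree less than $k$ over $\mathbb F_q$ give sets $T_1,\dots,T_N\subset[q^2]$. Each has size $q$, and any two share fewer than $k\le q/H$ elements. The hypothesis on $n$ ensures $n>q^2$.

Define
$$g_b(j,s)=\mathbf 1\{j\in T_b\}\,f_b(s),$$
and let $\rho_b$ be the uniform distribution on $T_b\times\{y_b\}$. Each $g_b$ belongs to $X_{\varphi^{[n]}}$, takes values in $[0,1]$, and vanishes in mode $n$. Moreover,
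$$\rho_bg_b=1,\qquad\rho_bg_{b'}\le1/H\quad\text{for }b'\ne b.$$

**The MDPs.** In $M_0$, an action $b\in[N]$ is *active* at state $x$ if $g_b(x)<1-\delta$. An active action $b$ has reward $g_b(x)-\gamma$ and next-state distribution $\rho_b$. Every other action in $[A]$ has reward $-1$ and leads to a fixed state in mode $n$.

Draw $z\in[N]$ and $a^*\in[A]\setminus[N]$ uniformly and independently. Obtain $M$ as follows: at each state $x$ with $g_z(x)\ge1-\delta$, give action $a^*$ the reward $g_z(x)-\gamma$ and the next-state distribution $\rho_z$.

Consider the backups of $g_z$ in $M$ at a state $x$:

- One of the two actions $z$ and $a^*$ has backup exactly $g_z(x)$.
- An active action $b\ne z$ has backup at most $1-\delta-\gamma+1/H=-2/H$.
- Every remaining action has backup $-1$.

Since $g_z\ge0$, we conclude that $v^*=g_z$ and that every action outside $\{z,a^*\}$ has gap at least $2/H$. A fixed action lies in $\{z,a^*\}$ with probability at most $1/2$. A fixed pair is altered with probability at most
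$$\frac{C_1d\log(2N)}N\cdot\frac2A.$$
Lemma 9 gives $Q\ge AN/(12C_1d\log(2N))$, which implies the stated bound. ∎

*Proof of Corollary 5.* Proposition 1 shows that (ii) implies (i). For the converse, we may assume $\delta\le1/2$ and $m=m_\delta(\varphi)\ge4$. Apply Theorem 4 with $H=4/\delta$, $A=m$ and $n=\lceil CH^2\log^2m\rceil$. Comparison with (i) gives $m^\beta\le\mathrm{poly}(d,1/\delta,\log m)$, which implies (ii). ∎

### A.5 Proof of Theorem 8 — A Hard MDP with Few Actions

Kashin's decomposition theorem [8, 16] provides a universal $\kappa\in(0,1]$ with the following property. For every $t$ and $N=2t$, there is a $t$-dimensional subspace $E\subset\mathbb R^N$ such that
$$\|x\|_1\ge\kappa\sqrt N\,\|x\|\qquad\text{for all }x\in E\cup E^\perp . \tag{5}$$
Put $\zeta=\kappa/(2\sqrt{2t})$.

**Lemma 11.** *Let $t\ge C$, let $\psi:\mathcal S\to\mathbb R^t$ be a linear image of $\varphi$, and let $K=\operatorname{conv}\psi(\mathcal S)$. Suppose there are $\eta>0$ and unit vectors $u_s$, one for each state, such that*
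$$\psi(s)-\eta w\in\gamma K\qquad\text{whenever }\|w\|\le1\text{ and }\langle w,u_s\rangle\ge\zeta. \tag{6}$$
*Then $Q(\varphi,2t,H,1/6)\ge e^{ct}$.*

*Proof.* Identify $\mathbb R^t$ isometrically with $E$, and let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $E$.

**Transitions.** Let $I_s=\{i\in[N]:|u_{s,i}|\ge\zeta\}$, and for $i\in I_s$ let $\sigma_{si}$ be the sign of $u_{s,i}$. The coordinates outside $I_s$ contribute at most $\kappa\sqrt N/2$ to $\|u_s\|_1$. By (5) and the Cauchy–Schwarz inequality,
$$|I_s|\ge\kappa^2N/4.$$
For $i\in I_s$, apply (6) to $w=\sigma_{si}\Pi e_i$. This gives a distribution $P_{si}$ on $\mathcal S$ with $\gamma P_{si}\psi=\psi(s)-\eta\sigma_{si}\Pi e_i$. For $\theta\in E$, the function $v_\theta=\langle\theta,\psi\rangle/\eta$ belongs to $X_\varphi$ and satisfies
$$\gamma P_{si}v_\theta=v_\theta(s)-\sigma_{si}\theta_i. \tag{7}$$
The MDP $M_0$ has these transitions, and all its rewards are $-1$. In both $M_0$ and $M$, each action outside $I_s$ duplicates a fixed action in $I_s$.

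**Interpolating signs.** Let $z\in\{-1,0,1\}^N$ have support $J$ with $|J|\le\kappa^2N/4$. We claim that some $\theta\in E\cap[-1,1]^N$ agrees with $z$ on $J$.

If not, the corresponding face of the cube is disjoint from $E$. Some $x\in E^\perp$ then has strictly positive inner product with every point of that face, so $\sum_{J}z_ix_i>\sum_{J^c}|x_i|$. Consequently,
$$\|x\|_1<2\sum_J|x_i|\le2\sqrt{|J|}\,\|x\|\le\kappa\sqrt N\|x\|,$$
which contradicts (5). Fix such a vector $\theta(z)$ for each $z$, with $\theta(-z)=-\theta(z)$.

**The random MDP.** Draw the coordinates of $z$ independently, with $\mathbb P(z_i=1)=\mathbb P(z_i=-1)=\kappa^2/16$. Condition on $|J|\le\kappa^2N/4$, an event of probability at least $1/2$ by Markov's inequality. Put $\theta=\theta(z)$.

Call a state $s$ *exposed* if no $i\in I_s$ has $\theta_i=-\sigma_{si}$. A fixed state is exposed with probability at most
$$2(1-\kappa^2/16)^{\kappa^2N/4}\le p:=2e^{-\kappa^4t/32}.$$
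By (7), the backup of $v_\theta$ at $(s,i)$ in $M_0$ is $v_\theta(s)-(1+\sigma_{si}\theta_i)$. This never exceeds $v_\theta(s)$, and it equals $v_\theta(s)$ for some $i\in I_s$ unless $s$ is exposed. Obtain $M$ by setting $r_{si}=\sigma_{si}\theta_i\in[-1,1]$ at the exposed states. Then $v^*=v_\theta$ in $M$.

The distribution of $\theta$ is symmetric. At any fixed state, each action therefore has gap at least $1$ with probability at least $1/2-p\ge1/3$. Lemma 9 completes the proof. ∎

*Proof of Theorem 8.* Take $t=\lfloor c\min\{d,H,A\}\rfloor$, with $c$ small enough that $t+1\le d$, $2t\le A$ and $H\ge4/\zeta^2=32t/\kappa^2$. Let $\mathcal S$ be a finite subset of the unit sphere of $\mathbb R^t$ whose convex hull contains the centered ball of radius $1-\zeta^2/4$. Put $\varphi(s)=(1,s)$, padded with zeros.

Set $\psi(s)=u_s=s$ and $\eta=\zeta$. For $w$ as in (6), we have $\|s-\zeta w\|^2\le1-\zeta^2$. Hence
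$$\|s-\zeta w\|\le(1-\zeta^2/4)^2\le\gamma\,(1-\zeta^2/4).$$
This verifies (6), and Lemma 11 applies. ∎

### A.6 Proof of Theorem 6 — Smooth Projections

We show that a random $t$-dimensional projection of the features satisfies (6). Write $p=p_\delta(\psi)$ and $K=\operatorname{conv}\psi(\mathcal S)$, and define
$$h(g)=\max_{x\in K}\langle g,x\rangle,\qquad D(g,g')=h(g)+h(g')-h(g+g').$$
The quantity $D(g,g')$ is small exactly when one point of $K$ nearly maximizes both $g$ and $g'$.

**Lemma 12.** *Let $R\ge1$, $\alpha\in(0,1]$ and $\tau=\delta^3/(2^{12}R^3d^2)$. Let $g,g'$ be jointly Gaussian standard vectors in $\mathbb R^r$ with cross-covariance $\rho I$, where $0\le\rho\le1-\alpha$. Then the event*
$$\mathcal E=\{\|g\|\le R,\ \|g'\|\le R,\ D(g,g')\le\tau\}$$
*has probability at most $16p^{\alpha/2}$.*

*Proof.* Put $\lambda=\delta/(2R)$ and $b=\delta/(8R\sqrt d)$. Let $x(g)$ be the unique maximizer of $\langle g,x\rangle-\lambda\|x\|^2/2$ over $K$.

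**Step 1: a small translation.** Let $w=g+g'$, and let $y=y(w)$ be a vertex of $K$ that maximizes $\langle w,\cdot\rangle$, with a fixed rule for ties. Define
$$\Psi(g,g')=(g+\lambda y,\ g'+\lambda y).$$
This map is a translation on each of finitely many pieces. It is also injective. Indeed, if $w+2\lambda y=\tilde w+2\lambda\tilde y$, then
$$0\le\langle w-\tilde w,y-\tilde y\rangle=-2\lambda\|y-\tilde y\|^2,$$
so $y=\tilde y$.

The map $\Psi$ fixes $g-g'$ and moves $w$ by $2\lambda y$. The vector $w$ is independent of $g-g'$ and has covariance $2(1+\rho)I$. On $\mathcal E$, the joint density therefore changes by a factor of at least $e^{-2\lambda R-\lambda^2}\ge1/4$. Hence $\mathbb P(\Psi(\mathcal E))\ge\mathbb P(\mathcal E)/4$.

On $\mathcal E$, we have $\langle g,y\rangle\ge h(g)-\tau$. The point $x(g+\lambda y)$ maximizes $\langle g,x\rangle-\lambda\|x-y\|^2/2$ over $K$. Comparing it with $x=y$ gives $\|x(g+\lambda y)-y\|\le\sqrt{2\tau/\lambda}$. The same holds for $g'$. Every pair $(g,g')\in\Psi(\mathcal E)$ thus satisfies
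$$\|g\|,\|g'\|\le2R,\qquad\|x(g)-x(g')\|\le2\sqrt{2\tau/\lambda}=b/(2\sqrt d).$$

**Step 2: disjoint cells of small measure.** Tile $\mathbb R^r$ by a uniformly shifted grid of boxes of side $b$. Two points at distance at most $b/(2\sqrt d)$ lie in different boxes with probability at most $1/2$. For a box $B$, put
$$U_B=\{g:\|g\|\le2R,\ x(g)\in B\}.$$
These sets are disjoint, and by Step 1 some shift satisfies
$$\sum_B\mathbb P(g\in U_B,\ g'\in U_B)\ge\mathbb P(\mathcal E)/8. \tag{8}$$

For each box that meets $K$, fix $x_B\in K\cap B$. Every $g\in U_B$ satisfies
$$\langle g,x_B\rangle\ge h(g)-\lambda/2-2Rb\sqrt d\ge h(g)-\delta/2.$$
Write $x_B=\mathbb E\,\psi(s)$ for a random state $s$. For each $g\in U_B$, Markov's inequality shows that $\langle g,\psi(s)\rangle\ge h(g)-\delta$ with probability at least $1/2$ over $s$. Integrating over $g$ gives $\mathbb P(g\in U_B)\le2p$.

**Step 3: hypercontractivity.** Gaussian hypercontractivity [12] gives $\mathbb P(g\in U,\,g'\in U)\le\mathbb P(g\in U)^{2/(1+\rho)}$ for every measurable $U$. Since $2/(1+\rho)\ge1+\alpha/2$, the left side of (8) is at most
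$$(2p)^{\alpha/2}\sum_B\mathbb P(g\in U_B)\le2p^{\alpha/2}.\qquad∎$$

*Proof of Theorem 6.* Let $\alpha=\zeta^2/8=\kappa^2/(64t)$ and $R=2\sqrt{dt}$, and take $\tau$ from Lemma 12.

**Choosing the projection.** Let $G$ be an $r\times t$ matrix of independent standard Gaussians. With probability at least $3/4$, its Frobenius norm, and hence its operator norm, is at most $R$.

Let $\mathcal P$ be the set of pairs of unit vectors $u,u'\in\mathbb R^t$ with $0\le\langle u,u'\rangle\le1-\alpha$. It contains a net of size at most $(1+16R/\tau)^{2t}$ that approximates both vectors of any pair to within $\tau/(8R)$. Lemma 12 applies to $(Gu,Gu')$ for each pair in the net. For large $C$, the hypothesis on $p$ gives
$$16p^{\alpha/2}(1+16R/\tau)^{2t}<1/2.$$
We can therefore fix $G$ of operator norm at most $R$ such that $D(Gu,Gu')>\tau$ on the net. This expression is $2R$-Lipschitz in each of $u$ and $u'$, so it is at least $\tau_1:=\tau/2$ on all of $\mathcal P$.

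Put $\psi'=G^{\mathsf T}\psi$ and $K'=G^{\mathsf T}K$. The support function of $K'$ is $h'(u)=h(Gu)$. For $x\in K'$, define
$$F_x(u)=h'(u)-\langle u,x\rangle.$$
This function is nonnegative, sublinear and $2R$-Lipschitz. Since $\langle u+u',x\rangle\le h'(u+u')$,
$$F_x(u)+F_x(u')\ge\tau_1\qquad\text{for all }x\in K'\text{ and }(u,u')\in\mathcal P. \tag{9}$$

**Extending to obtuse pairs.** Given a unit vector $u$, apply (9) with a unit vector $u'\perp u$ and a point $x$ that maximizes $u'$. This gives $F_x(u)\ge\tau_1$, and hence $h'(u)+h'(-u)\ge\tau_1$. Thus $F_x(u)+F_x(-u)\ge\tau_1$ for every $x\in K'$.

Now let $u,u'$ be unit vectors with $\langle u,u'\rangle<0$, and let $x\in K'$. Write $\Sigma=F_x(u)+F_x(u')$ and $\beta=\|u+u'\|<\sqrt2$. There are two cases.

- If $\beta\le\tau_1/(4R)$, then $\Sigma\ge\tau_1-2R\beta\ge\tau_1/2$.
- Otherwise, put $u''=(u+u')/\beta$. Then $\langle u,u''\rangle=\beta/2$, so $(u,u'')\in\mathcal P$. Sublinearity gives $F_x(u'')\le\Sigma/\beta$. By (9), $\tau_1\le3\Sigma/\beta$, so $\Sigma\ge\tau_1^2/(12R)$.

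For unit vectors, $\langle u,u'\rangle\le1-\alpha$ is equivalent to $\|u-u'\|\ge\zeta/2$. With $\tau_2=\tau_1^2/(12R)$, we have shown that
$$F_x(u)+F_x(u')\ge\tau_2\qquad\text{whenever }\|u-u'\|\ge\zeta/2. \tag{10}$$

**Verifying (6).** Let $\eta=\tau_2/4$. For a state $s$, put $x=\psi'(s)$ and let $u_s$ minimize $F_x$ on the unit sphere. Take $w$ as in (6) and any unit vector $u$. Then
$$h'(u)-\langle u,x-\eta w\rangle=F_x(u)+\eta\langle u,w\rangle .$$
If $\|u-u_s\|<\zeta/2$, then $\langle u,w\rangle\ge\zeta/2$, so the right side is at least $\eta\zeta/2$. Otherwise, (10) and the choice of $u_s$ give $F_x(u)\ge\tau_2/2$, so the right side is at least $\eta$.

For large $C$, we have $H\ge(dt/\delta)^C\ge2R/(\eta\zeta)$. In both cases, the right side is then at least $R/H\ge(1-\gamma)h'(u)$. Hence $\langle u,x-\eta w\rangle\le\gamma h'(u)$ for every $u$, which means that $x-\eta w\in\gamma K'$. Apply Lemma 11 to $\psi'$. ∎

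### A.7 Proof of Corollary 7 — Binary and Homogeneous Features

**Binary maps.** Let $m=m_0(\varphi)$ be the number of distinct feature vectors. We may assume $m\ge2$. By the Sauer–Shelah lemma, there are $r\ge\log m/\log(d+1)$ coordinates on which all $2^r$ patterns occur. Let $\psi$ consist of these coordinates divided by $\sqrt r$, and put $\delta'=1/(2\sqrt r)$.

For a state with pattern $x\in\{0,1\}^r$ to be a $\delta'$-near-maximizer, each of the nonnegative terms $\max(g_j,0)-g_jx_j$ must be at most $1/2$. These events are independent, and each has probability less than $0.7$. Therefore
$$\log\big(1/p_{\delta'}(\psi)\big)\ge\frac r3\ge\frac{\log m}{3\log(d+1)}.$$

**Homogeneous maps.** Let $m=m_\delta(\varphi)$. Choose an orthonormal basis $f_1,\dots,f_r$ of $X_\varphi$ under the uniform distribution on $\mathcal S$, and put $\psi=(f_1,\dots,f_r)/\sqrt r$. The kernel $\langle\psi(s),\psi(s')\rangle$ is invariant under the transitive group. It follows that $\|\psi(s)\|=1$ for all $s$. It also follows that, with $\delta'=\delta^2/(3d)$, the sets
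$$U_s=\{g:\langle g,\psi(s)\rangle\ge\max_{s'}\langle g,\psi(s')\rangle-\delta'\}$$
all have the same Gaussian measure $p=p_{\delta'}(\psi)$.

Let $\mathcal C$ be a maximal set of states whose images under $\psi$ are pairwise at least $\delta/\sqrt d$ apart. A mean-zero function $v\in X_\varphi$ has the form $\sqrt r\langle\theta,\psi\rangle$, where $\|\theta\|=\|v\|_{L^2}\le\max v-\min v$. Every state therefore has a neighbor in $\mathcal C$ at which $v$ differs by at most $\delta(\max v-\min v)$. So $\mathcal C$ is a $\delta$-core set, and $|\mathcal C|\ge m$.

The translates $U_s+\psi(s)$, for $s\in\mathcal C$, are disjoint. Indeed, if $g+\psi(s)=g'+\psi(s')$ with $g\in U_s$ and $g'\in U_{s'}$, then
$$\|\psi(s)-\psi(s')\|^2=\langle g'-g,\ \psi(s)-\psi(s')\rangle\le2\delta'<\delta^2/d,$$
which forces $s=s'$. A change of measure and the Cauchy–Schwarz inequality give
$$p=\mathbb E\Big[\mathbf 1\{g\in U_s+\psi(s)\}\,e^{\langle g,\psi(s)\rangle-1/2}\Big]\le\sqrt{e\;\mathbb P\big(g\in U_s+\psi(s)\big)}.$$
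Squaring and summing over $\mathcal C$ yields $mp^2\le e$. That is, $\log(1/p)\ge(\log m-1)/2$.

**Conclusion.** In either case, take
$$t=\Big\lfloor c\,\frac{\sqrt{\log m}}{\log(2d/\delta)}\Big\rfloor$$
with $c$ small. By (2), or by $m\le2^d$ for binary maps, we have $2t\le d$. If $t$ is below the constant required by Theorem 6, the claimed inequality is immediate. Otherwise, Theorem 6 applies with tolerance $\delta'$ and gives $\log Q\ge c't$ for a universal $c'>0$. Rearranging proves the corollary. ∎
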